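# Least settling time of time delay processes under gain and phase margin specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how fast a stable first order plus time delay process can settle when its loop must have gain margin at least $A_m>1$ and phase margin at least $\phi_m\in(0,\pi)$. All stabilizing, offset-free, linear time-invariant controllers with one degree of freedom are allowed. Let $\theta$ be the delay. For fixed $A_m$, the least deadbeat time is asymptotic to $2\theta(\sqrt{A_m}+1/\sqrt{A_m})\tan^2(\phi_m/2)$ as $\phi_m\to\pi$. The constant comes from Turán's extremal problem for positive definite functions. For every pair of margins, an explicit third order filter attains the least 5% settling time within an absolute factor. For $\phi_m\ge2\pi/3$, the fractional order filter of Arya and Chakrabarty needs a settling time at least exponential in $1/(\pi-\phi_m)$, whereas the optimum is quadratic.

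## 1 Introduction

Internal model control (IMC) reduces controller design for a stable process to the choice of a filter $\Theta(s)$ with $\Theta(0)=1$ [1]. For the first order plus time delay (FOPTD) process

$$G_p(s)=\frac{k e^{-\theta s}}{\tau s+1},\qquad k\ne0,\quad \tau,\theta>0,$$

the IMC controller is $Q(s)=(\tau s+1)\Theta(s)/k$. The filter determines both the stability margins and the speed of the loop.

The designs of Ho et al. [2] and Kaya [3] have one tuning parameter, so their margins lie on a curve, with $\phi_m<\pi/2$. Arya and Chakrabarty [4] introduced a second parameter through the fractional order (FO) filter $1/(\lambda s^\beta+1)$ and reached phase margins up to $\pi$. This raises two questions. How much settling time do such margins cost, and how much of the cost is due to the FO filter?

The closest earlier results concern related problems. Conformal mapping was introduced into margin optimization by Tannenbaum [5] and by Khargonekar and Tannenbaum [6], without a settling time constraint. Gulgonul [7] minimizes the settling time of a pure delay process over PI controllers, with a constraint on overshoot in place of margins. Dmitrishin et al. [8] find the shortest discrete-time delayed feedback that tolerates a given range of gains. Their problem has no phase constraint, and a square root dependence on the gain range already appears there.

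In this paper, both margins are imposed and the controller structure is left free. Let $t_\delta^*$ be the infimum of the settling time to tolerance $\delta$ over offset-free linear time-invariant (LTI) loops with at least the given margins. Put

$$\ell=\theta\Big(\sqrt{A_m}+\frac1{\sqrt{A_m}}\Big),\qquad \bar t=\ell\max\Big\{1,\tan^2\frac{\phi_m}2\Big\}.\tag{1}$$

We prove that

$$\lim_{\phi_m\to\pi}\frac{t_0^*}{\bar t}=2\quad\text{for each fixed }A_m>1,\qquad\quad \frac{\bar t}{8}\le t^*_{0.05}\le32\,\bar t\quad\text{for all margins.}$$

The lower bounds allow arbitrary overshoot and undershoot. We also prove an exponential lower bound for the FO filter when $\phi_m\ge2\pi/3$.

Section 2 contains the bounds, the constructions and their proofs. Section 3 applies them to the two processes of [4], and Section 4 concludes.

## 2 Internal Model Controller with Least Settling Time

With an exact model, the closed loop and open loop transfer functions are $T=e^{-\theta s}\Theta$ and $L=T/(1-T)$. A *filter* is any $\Theta$ with $\Theta(0)=1$ and a real, causal, integrable impulse response. This includes the FO filters with $\lambda>0$ and $0<\beta<2$. It also covers every offset-free LTI controller $C$ that stabilizes the loop in the bounded-input bounded-output (BIBO) sense, through $Q=C/(1+CG_p)$. All filters constructed below have a BIBO stable $Q$.

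Write $\mathbb C_+$ for the open right half-plane.

### 2.1 $A_m$, $\phi_m$ and settling time specifications

If $L$ is multiplied by $a$, the closed loop poles are the zeros of $1+(a-1)T$. A filter *meets* $(A_m,\phi_m)$ if there are no such zeros in $\operatorname{Re}s\ge0$ for $a\in[1,A_m)$, and none for $a=e^{j\psi}$ with $|\psi|<\phi_m$. Thus the specifications are lower bounds, and every crossover counts.

Let $y$ be the step response of $T$. For $0\le\delta<1/2$, define

$$t_\delta=\inf\{t\ge0:\ |1-y(u)|\le\delta\text{ for all }u\ge t\}\in[\theta,\infty].$$

The case $\delta=0$ is deadbeat settling. Let $t_\delta^*$ be the infimum of $t_\delta$ over filters that meet $(A_m,\phi_m)$. Note that $1-y$ is also the response to a step output disturbance, which a set-point prefilter cannot change.

Put

$$w=1-2T,\qquad g=\frac{A_m+1}{A_m-1},\qquad\kappa=\cot\frac{\phi_m}2 .$$

Then $w(0)=-1$, $w(\infty)=1$ and $1-g^{-2}=4\theta^2/\ell^2$.

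**Lemma 1 (Forbidden rays).** *A filter meets $(A_m,\phi_m)$ if and only if, for all real $\omega$, $w(j\omega)$ avoids the rays $(g,\infty)$ and $\pm j(\kappa,\infty)$. In that case $w(\mathbb C_+)$ avoids their closures.*

*Proof.* The equation $1+(a-1)T=0$ reads $w=(a+1)/(a-1)$, and the specified values $a\ne1$ trace out the three rays. If the bounded curve $w(j\mathbb R)\cup\{1\}$ misses a ray, its winding number about each point of that ray is zero. The argument principle gives the equivalence. The last claim holds because $w(\mathbb C_+)$ is open. ∎

### 2.2 Design philosophy

The curve $w(j\omega)$ must travel from $-1$ to $1$ through a gap of width $2\kappa$ in the imaginary axis. A conformal map, in the manner of [5, 6], splits $w$ into a difference $P-N$ of positive real functions. For small $\kappa$, these describe a fast half and a slow half of the step response.

The impulse response of the slow half is positive definite, and the delay and the gain margin bound its initial value. Turán's inequality then bounds its duration from below. The extremal function is a triangle, and the construction reproduces that shape.

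### 2.3 Finding a lower bound for all filters

Throughout this subsection the filter meets $(A_m,\phi_m)$.

**Lemma 2 (Effect of the delay).** *Let $V$ be analytic in $\mathbb C_+$ with $\operatorname{Re}V>0$. Suppose $V-1=O(e^{-\theta\operatorname{Re}s})$ as $\operatorname{Re}s\to\infty$, uniformly in $\operatorname{Im}s$. Then $|V^2-1|\le4/(\theta\operatorname{Re}s)^2$.*

*Proof.* The function $Z=(V-1)/(V+1)$ has $|Z|<1$, and $e^{\theta s}Z$ is bounded in $\mathbb C_+$. The Phragmén–Lindelöf principle gives $|Z|\le e^{-\theta\operatorname{Re}s}$. Hence

$$|V^2-1|=\frac{4|Z|}{|1-Z|^2}\le\frac1{\sinh^2(\theta\operatorname{Re}s/2)}\le\frac4{(\theta\operatorname{Re}s)^2}.\qquad∎$$

**Lemma 3 (Splitting of $w$).** *There are bounded analytic functions $P,N$ on $\mathbb C_+$, with positive real parts and real on the positive axis, such that $w=P-N$, $PN=\kappa^2/4$ and*

$$N(\sigma)^2\le\frac{\kappa^4}{16}+\frac{\kappa^4}{\ell^2\sigma^2},\qquad\sigma>0.\tag{2}$$

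*Moreover, $N(\sigma)$ takes every value $\nu$ with $\kappa^2/4<\nu<1$.*

*Proof.* By Lemma 1, $w^2+\kappa^2$ avoids $(-\infty,0]$. Using the principal root, set

$$P=\tfrac12\big(\sqrt{w^2+\kappa^2}+w\big),\qquad N=\tfrac12\big(\sqrt{w^2+\kappa^2}-w\big).$$

Since $PN=\kappa^2/4$, their real parts have the same sign. The sum of these real parts is positive, so both are positive.

Let $n_x=\kappa^2/\big(2x+2\sqrt{x^2+\kappa^2}\big)$ be the value of $N$ when $w=x$. Then $n_1/g\le n_g<n_1\le\kappa^2/4$. The last claim follows from $N(0+)>1$ and $N(\infty)=n_1$.

Because $w=\kappa^2/(4N)-N$ avoids $[g,\infty)$, the function $N^2$ avoids $(-\infty,n_g^2]$. Therefore

$$V=\sqrt{(N^2-n_g^2)/(n_1^2-n_g^2)}$$

has positive real part. It is analytic in $w$ near $w=1$ and equals $1$ at that point. As $T=O(e^{-\theta\operatorname{Re}s})$, Lemma 2 gives

$$N(\sigma)^2-n_1^2\le\frac{4(n_1^2-n_g^2)}{\theta^2\sigma^2}\le\frac{4n_1^2(1-g^{-2})}{\theta^2\sigma^2}=\frac{16n_1^2}{\ell^2\sigma^2}.$$

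This proves (2). ∎

For $F=P$ or $F=N$, define the positive measure $d\mu_F=\pi^{-1}\operatorname{Re}F(j\omega)\,d\omega$ on $\mathbb R$ from the boundary values of $F$. The Poisson formula gives

$$\sigma F(\sigma)=\int\frac{\sigma^2}{\sigma^2+\omega^2}\,d\mu_F.\tag{3}$$

In particular, $\sigma F(\sigma)$ is nondecreasing.

**Lemma 4 (Averages of the step response).** *Let $h$ be real with $\int_0^\infty(1+t)|h|\,dt<\infty$. Suppose $H(\omega)=\int_0^\infty h(t)\,\omega^{-1}\sin\omega t\,dt$ is integrable. Then*

$$\int_0^\infty h\,(2y-1)\,dt=\int H\,d\mu_N-\int H\,d\mu_P.\tag{4}$$

*Proof.* $H$ is the Fourier transform of $u\mapsto\frac12\int_{|u|}^\infty h$. By inversion, $\pi^{-1}\int H\cos\omega u\,d\omega=\int_u^\infty h$ for $u\ge0$. Taking $u=0$ gives $\pi^{-1}\int H=\int h$. Integrating against the impulse response $y'(u)$ gives $\pi^{-1}\int H\operatorname{Re}T(j\omega)\,d\omega=\int hy$. Now use $2T-1=N-P$. ∎

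**Theorem 1 (Lower bound).** *If a filter meets $(A_m,\phi_m)$ and $\kappa^2/4<\nu<1/2-\delta$, then*

$$t_\delta\ge\frac{\ell}{\kappa^2}\cdot\frac{(1-2\delta-2\nu)\sqrt{\nu^2-\kappa^4/16}}{\nu+\kappa^2/(4\nu)}.\tag{5}$$

*Moreover, $t^*_{0.05}\ge\bar t/8$ for all $A_m>1$ and $\phi_m\in(0,\pi)$.*

*Proof.* Let $t=t_\delta<\infty$. Apply Lemma 4 to the probability density $h(u)=\sigma^2(u-t)e^{-\sigma(u-t)}$ on $u>t$. Here

$$H(\omega)=\frac{\sigma^2}{\sigma^2+\omega^2}\cdot\frac{\sin\big(\omega t+2\arctan(\omega/\sigma)\big)}{\omega}.$$

The second factor differs by at most $t$ from $2\sigma/(\sigma^2+\omega^2)$, so it lies in $[-t,\,t+2/\sigma]$. From (3) and (4),

$$1-2\delta\le(2+\sigma t)N(\sigma)+\sigma tP(\sigma).$$

Choose $\sigma$ with $N(\sigma)=\nu$. This inequality and (2) give

$$\sigma t\ge\frac{1-2\delta-2\nu}{\nu+\kappa^2/(4\nu)},\qquad\sigma\le\frac{\kappa^2}{\ell\sqrt{\nu^2-\kappa^4/16}},\tag{6}$$

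which proves (5). Now let $\delta=0.05$.

*Case I, $\kappa^2\le4/9$.* With $\nu=1/4$, the second factor in (5) exceeds $0.128$. Hence $t\ge\bar t/8$.

*Case II, $\kappa^2>4/9$.* By Lemma 1, Lemma 2 applies to $V=\sqrt{1+(A_m-1)T}$. Thus $|T|\le M:=4/((A_m-1)\theta^2\sigma^2)$ on any line $\operatorname{Re}s=\sigma>0$. Plancherel's theorem gives

$$\frac{0.95^2e^{-2\sigma t}}{2\sigma}\le\int_0^\infty e^{-2\sigma u}y(u)^2\,du\le\frac{M^2}{2\sigma}.$$

With $\sigma=2/t$, we obtain $(A_m-1)\theta^2\le7.8\,t^2$. Since $t\ge\theta$, it follows that $\ell^2\le(A_m-1)\theta^2+4\theta^2\le11.8\,t^2$. Hence $t\ge2\ell/7>9\ell/32\ge\bar t/8$. ∎

### 2.4 Finding the sharp constant

We use the solution of Turán's problem on an interval, found in Boas and Kac [9]: *if $f$ is continuous and positive definite on $\mathbb R$ and vanishes outside $(-1,1)$, then $\int f\le f(0)$.*

**Theorem 2 (Sharp lower bound).** *Consider a sequence of filters meeting specifications with $\phi_m\to\pi$, and tolerances $\delta\to0$, where $\delta=0$ is allowed. The values of $A_m$ and $\theta$ may vary. Then $\liminf\kappa^2t_\delta/\ell\ge2$.*

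*Proof.* Pass to a subsequence along which $\kappa^2t_\delta/\ell\to C_0<\infty$, and rescale time so that $t_\delta=1$. By (2), $\limsup\sigma N(\sigma)\le C_0$ for each fixed $\sigma>0$.

By (3), the measures $d\mu_N/(1+\omega^2)$ have bounded mass. Along a further subsequence, $\mu_N$ therefore converges vaguely to a positive measure $\mu$. This measure satisfies $\int\sigma^2(\sigma^2+\omega^2)^{-1}d\mu\le C_0$ for every $\sigma$, so $\mu(\mathbb R)\le C_0$.

Next choose $\sigma_1$ with $N(\sigma_1)=1/4$. By (6), $\sigma_1$ stays bounded and is eventually at least $1$. Hence

$$\int\frac{d\mu_P}{1+\omega^2}=P(1)\le\sigma_1P(\sigma_1)=\sigma_1\kappa^2\to0.$$

Let $h$ be smooth with compact support in $(1,\infty)$. Then $(1+\omega^2)H(\omega)$ is continuous and vanishes at infinity, while $y\to1$ uniformly on $[1,\infty)$. Passing to the limit in (4) gives

$$\int h\,dt=\int H\,d\mu=\int h(t)\int_0^tf(u)\,du\,dt,\qquad f(u)=\int\cos\omega u\,d\mu(\omega).$$

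So $\int_0^tf=1$ for all $t\ge1$. The function $f$ is even, continuous and positive definite. It therefore vanishes outside $(-1,1)$ and has integral $2$. Turán's inequality yields $2\le f(0)=\mu(\mathbb R)\le C_0$. ∎

### 2.5 Finding deadbeat filters that attain the constant

In this subsection, $c$ and $C$ denote positive constants that do not depend on frequency or on $\phi_m$.

**Lemma 5 (Fast part).** *Fix $A_m>1$ and $\eta>0$. There is a transfer function $G$ whose real impulse response has bounded variation and compact support in $[\theta,\infty)$, such that $W=1-G$ satisfies:*

*(a) $\operatorname{Re}W(j\omega)\ge c\min\{\omega^2,1\}$;*

*(b) $W(j\mathbb R)$ has positive distance from $[g,\infty)$;*

*(c) $W(j\omega)=jm\omega+\gamma\omega^2+O(\omega^3)$ near $0$, with $\gamma>0$ and $0<m<\ell/4+\eta$.*

*Proof.* For $-1<x<1$ and $|z|<1$, let

$$\Phi_x(z)=\frac{1-z}{\sqrt{1-2xz+z^2}}=\left[\frac{1+x}2+\frac{1-x}2\Big(\frac{1+z}{1-z}\Big)^2\right]^{-1/2}.$$

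The second form shows that $\operatorname{Re}\Phi_x>0$ and that $\operatorname{Im}\Phi_x$ has the sign of $-\operatorname{Im}z$. It also shows that $\Phi_x(z)<\sqrt{2/(1+x)}$ for real $z$.

At $x_0=2g^{-2}-1$ we have $\sqrt{2/(1+x_0)}=g$ and $\theta/\sqrt{2-2x_0}=\ell/4$. Take $\xi$ slightly larger than $x_0$. Let $p$ be the probability density on $[-1,1]$ proportional to $(1-(x-\xi)^2/4)^n$. As $n\to\infty$, it tends to zero uniformly outside each neighbourhood of $\xi$. So for large $n$,

$$\int\sqrt{\frac2{1+x}}\;p(x)\,dx<g,\qquad\theta\int\frac{p(x)\,dx}{\sqrt{2-2x}}<\frac\ell4+\eta.$$

Put $\Phi=\int\Phi_x\,p(x)\,dx$. In the unit disc, $\Phi$ has positive real part and is real only for real $z$. Hence it avoids $[g,\infty)$.

The function $(1-2xz+z^2)^{-1/2}$ generates the Legendre polynomials. By their orthogonality, $\Phi=(1-z)R(z)$ for a real polynomial $R$ of degree at most $2n$. We have $R(0)=1$, and dominated convergence gives $R(1)=\int(2-2x)^{-1/2}p\,dx$.

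For small $\epsilon>0$, set

$$z(s)=e^{-\theta s}\,\frac{1-e^{-\epsilon s}}{\epsilon s},\qquad W(s)=\Phi(z(s)).$$

Then $G$ is a polynomial in $z(s)$ without constant term, so its impulse response is as stated. Harnack's inequality gives $\operatorname{Re}\Phi(z)\ge(1-|z|)/2$, which implies (a). The closure of $z(j\mathbb R)$ meets the unit circle only at $1$, and $\Phi(1)=0$. Compactness gives (b). Finally, (c) holds with $m=(\theta+\epsilon/2)R(1)$, and $\gamma>0$ follows from (a). ∎

**Lemma 6 (Slow part).** *Let $B,\eta>0$. There is a smooth $f\ge0$ on $[0,\infty)$, vanishing on $[1,\infty)$, with $\int f=1$ and $|f(t)-2(1-t)|<\eta$ on $[0,1]$. Its Laplace transform $K$ satisfies*

$$\operatorname{Re}K(jx)\ge\frac{c}{1+x^2},\qquad K(jx)=-\frac{jf_0}x+\frac b{x^2}+O(x^{-3})\quad(x\to\infty),\tag{7}$$

*where $f_0=f(0)$, $b>0$ and $|b-B|<\eta$.*

*Proof.* Choose a smooth $q\ge0$ on $[0,\infty)$ that vanishes on $[1,\infty)$, has $q(0)=\sqrt B$, and is close in $L^2$ to the indicator of $[0,1]$. Its Laplace transform $\hat q$ has at most countably many zeros. After multiplying $q$ by $e^{-\epsilon t}$ for a suitable small $\epsilon$ and normalizing, we may assume that $\int q=1$ and that $\hat q$ has no imaginary zeros. This changes $q(0)$ only slightly.

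Put $f(t)=2\int_0^\infty q(u)q(u+t)\,du$. By the Cauchy–Schwarz inequality, $f$ is uniformly close to $2(1-t)$ on $[0,1]$. Also $\int f=1$ and $\operatorname{Re}K(jx)=|\hat q(jx)|^2>0$. Integration by parts gives the expansion in (7), with $b=-f'(0)=q(0)^2$. The expansion and the positivity together give the lower bound. ∎

**Theorem 3 (Least deadbeat time).** *Fix $\theta$ and $A_m>1$. As $\phi_m\to\pi$,*

$$t_0^*\sim2\theta\Big(\sqrt{A_m}+\frac1{\sqrt{A_m}}\Big)\tan^2\frac{\phi_m}2 .$$

*For fixed $0<\delta<1/2$,*

$$1-2\delta\le\liminf_{\phi_m\to\pi}\frac{t^*_\delta}{\bar t}\le\limsup_{\phi_m\to\pi}\frac{t^*_\delta}{\bar t}\le2\big(1-\sqrt{2\delta}\big).$$

*Proof.* The lower bounds follow from Theorem 2 and from (5) with $\nu=\sqrt\kappa$.

For the upper bounds, fix a small $\eta>0$ and take $G$ from Lemma 5. For $f_0,b>0$, the increasing function

$$F(u)=\gamma u^2+\theta f_0-b/u^2,\qquad u>0,$$

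has one zero $u_*$, which depends continuously on $(f_0,b)$. Let $B=4(\gamma+\theta m)/m^2$. At $(f_0,b)=(2,B)$ we get $u_*=\sqrt{2/m}$ and $(mu_*+f_0/u_*)^2=8m$. Hence Lemma 6 supplies an $f$, with accuracy $\eta$ or better, for which

$$(mu_*+f_0/u_*)^2<2\ell+8\eta.\tag{8}$$

Define

$$T(s)=\tfrac12\big[G(s)+e^{-\theta s}K(\Lambda s)\big],\qquad\Lambda=\frac{2\ell+8\eta}{\kappa^2}.$$

Then $T(0)=1$. The impulse response of $\Theta=e^{\theta s}T$ is causal, compactly supported and of bounded variation, so $Q$ is BIBO stable. We check Lemma 1 for $w=W-e^{-\theta s}K(\Lambda s)$ when $\Lambda$ is large. By symmetry it suffices to take $\omega\ge0$.

*Gain margin.* For $\omega\ge\Lambda^{-1/2}$ we have $|w-W|\le C\Lambda^{-1/2}$, and Lemma 5(b) applies. For smaller $\omega$, the bound $|K|\le1$ gives $|w|\le1+C\Lambda^{-1/2}<g$.

*Phase margin.* Since $|\sin(\theta\omega)\operatorname{Im}K(j\Lambda\omega)|\le C/\Lambda$, we have, uniformly in $\omega$,

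$$\operatorname{Re}w(j\omega)=\operatorname{Re}W(j\omega)-\cos(\theta\omega)\operatorname{Re}K(j\Lambda\omega)+O(1/\Lambda).$$

Write $\omega=u/\sqrt\Lambda$ and let $M>1$. For large $\Lambda$, Lemma 5 and (7) give

$$\Lambda\operatorname{Re}w\ge cM^2-C\quad(u\ge M),\qquad\Lambda\operatorname{Re}w\le C-cM^2\quad(u\le1/M),$$

with $c,C$ independent of $M$. Fix $M$ large. Every zero of $\operatorname{Re}w$ then has $u\in[1/M,M]$. Uniformly on that interval,

$$\Lambda\operatorname{Re}w\to F(u),\qquad\sqrt\Lambda\operatorname{Im}w\to mu+f_0/u.$$

So all these zeros tend to $u_*$. By (8), they eventually satisfy $\Lambda|w|^2<2\ell+8\eta$, that is, $|w|<\kappa$.

*Settling.* After the fixed time at which the impulse response of $G$ ends,

$$1-y(t)=\tfrac12\int_{(t-\theta)/\Lambda}^\infty f(u)\,du.$$

For large $\Lambda$ this gives $t_0\le\theta+\Lambda$. If $\eta<2\delta$, it also gives $t_\delta\le\theta+\Lambda(1-\sqrt{2\delta-\eta})$. Let $\phi_m\to\pi$ and then $\eta\to0$. ∎

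### 2.6 Finding a rational filter for all margins

**Lemma 7 (Addition of a slow lag).** *Let $G$ be the Laplace transform of the law of a random variable $Y\ge0$ with first and second moments $m_1,m_2$. Assume $G(-1/\Lambda)=\mathbb Ee^{Y/\Lambda}<\infty$, and let $T=G(s)(1+\Lambda s/2)/(1+\Lambda s)$. Then $y$ is nondecreasing. With $x=\Lambda\omega$,*

$$-(1+x^2)\operatorname{Re}w(j\omega)\ge1-\tfrac12m_2\omega^2(2+x^2)-m_1\omega x,\tag{9}$$

$$|w(j\omega)|^2\le\frac3{1+x^2}\quad\text{whenever }\operatorname{Re}w(j\omega)=0,\tag{10}$$

$$0\le1-y(t)\le\frac{m_2}{2t^2}+\frac12G(-1/\Lambda)e^{-t/\Lambda}.\tag{11}$$

*Proof.* On the imaginary axis, $2T=G\,(2+x^2-jx)/(1+x^2)$. The bounds $\operatorname{Re}G\ge1-m_2\omega^2/2$ and $|\operatorname{Im}G|\le m_1|\omega|$ give (9). If $\operatorname{Re}w=0$, then $1+|w|^2=4|T|^2\le1+3/(1+x^2)$, which is (10).

Let $E$ be an independent exponential variable with mean $\Lambda$. Then $1-y(t)=\frac12\Pr(Y>t)+\frac12\Pr(Y+E>t)$. Chebyshev's inequality and $\Pr(E>t-Y\mid Y)\le e^{(Y-t)/\Lambda}$ give (11). ∎

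**Theorem 4 (Third order filter).** *For all $A_m>1$ and $\phi_m\in(0,\pi)$, the filter*

$$\Theta(s)=\frac{(1+2\theta s)(1+\Lambda s/2)}{(1+\ell s)^2(1+\Lambda s)},\qquad\Lambda=12\,\bar t,\tag{12}$$

*meets $(A_m,\phi_m)$ and has a monotone step response with $t_{0.05}\le32\,\bar t$.*

*Proof.* For $\phi_m<\pi/2$ the filter is the one designed for $\pi/2$, so assume $\kappa\le1$. Since $\ell\ge2\theta$, the function $G=e^{-\theta s}(1+2\theta s)/(1+\ell s)^2$ is the transform of a probability law. Its mean is $2\ell-\theta$ and its variance is $2\ell^2-4\theta^2$. Thus $m_1\le2\ell$ and $m_2\le6\ell^2$. Put $r=\ell/\Lambda=\kappa^2/12$.

*Phase margin.* If $rx^2\le1/4$, the right side of (9) is at least $1-\frac18-\frac3{16}-\frac12>0$. So $\operatorname{Re}w=0$ forces $x^2>3/\kappa^2$, and (10) gives $|w|<\kappa$.

*Gain margin.* Let $v=\theta\omega>0$. The continuous phase of $T$ is negative. Because $\Lambda/2\ge\ell$, it exceeds $-\pi+\arctan2v-v$. Hence $T$ is not negative real for $v\le1.15$. For $v\ge1.15$ we have $x>27$, and

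$$|T|\le\frac12\sqrt{1+\frac3{27^2}}\;\frac{\sqrt{1+4v^2}}{v^2}\,\frac{\theta^2}{\ell^2}<\frac{\theta^2}{\ell^2}<\frac1{A_m}.$$

So $|w|<g$ at these frequencies.

*Settling.* We have $G(-1/\Lambda)\le(1-r)^{-2}\le(12/11)^2$. At $t=32\bar t=8\Lambda/3$, the right side of (11) is less than $0.003+0.042$. ∎

### 2.7 Settling time analysis of the FO filter

For $0<\beta<1$, the FO filter gives $1-y(t)=E_\beta(-(t-\theta)^\beta/\lambda)$ for $t\ge\theta$, where $E_\beta$ is the Mittag-Leffler function. Simon [10] proved that $E_\beta(-x)\ge1/(1+\Gamma(1-\beta)x)$ for $x\ge0$. Therefore, for any $\omega>0$,

$$t_{0.05}\ge\left(\frac{19\lambda}{\Gamma(1-\beta)}\right)^{1/\beta}=\frac1\omega\left(\frac{19\,\lambda\omega^\beta}{\Gamma(1-\beta)}\right)^{1/\beta}.\tag{13}$$

**Theorem 5 (Exponential settling time).** *Suppose $1/(\lambda s^\beta+1)$, with $\lambda>0$ and $0<\beta<2$, meets $(A_m,\phi_m)$, where $\phi_m\ge2\pi/3$. Then*

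$$t_{0.05}\ge\frac\theta\pi\,\big(\max\{5,\ 7(A_m-2)\}\big)^{\pi/(2(\pi-\phi_m))}.$$

*Proof.* Write $1/T(j\omega)=\rho e^{j\psi}$, where $D=1+\lambda(j\omega)^\beta$, $\rho=|D|$ and $\psi=\theta\omega+\arg D$. The phase $\psi$ increases from $0$ to $\infty$.

The function $\operatorname{Re}w=1-2\rho^{-1}\cos\psi$ has a first zero $\omega_g$, at which $\psi_g<\pi/2$. There $\rho_g=2\cos\psi_g$ and $w=j\tan\psi_g$. Lemma 1 gives

$$\psi_g\le(\pi-\phi_m)/2,\qquad\rho_g\ge2\sin(\phi_m/2).$$

Since $\rho_g>1$, the angle $\arg(\rho_ge^{j\chi}-1)$ increases with $\chi$. It equals $\beta\pi/2$ at $\chi=\arg D<\psi_g$, and it equals $2\psi_g$ at $\chi=\psi_g$. Hence

$$\beta<\beta_0:=2(\pi-\phi_m)/\pi\le2/3.$$

This restriction on $\beta$ agrees with the one found in [4].

At the frequency $\omega_p$ where $\psi=\pi$, Lemma 1 gives $\rho_p\ge A_m-1$. As $\lambda\omega^\beta\ge\rho-1$, we obtain

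$$\lambda\omega_g^\beta\ge2\sin(\phi_m/2)-1\ge\sqrt3-1,\qquad\lambda\omega_p^\beta\ge A_m-2.$$

Both frequencies are below $\pi/\theta$, and $\Gamma(1-\beta)\le\Gamma(1/3)<2.7$. Substitution in (13) proves the claim. ∎

**Remark 1.** For $\phi_m\ge2\pi/3$, an FO filter with margins exactly $(A_m,\phi_m)$ exists if and only if $A_m>1+2\sin(\phi_m/2)$. The range $A_m\ge2$ stated in [4] is therefore too large for exact assignment.

Indeed, $\rho$ is increasing when $\beta<1$, so the margins are set at the first crossovers. This gives $2\sin(\phi_m/2)=\rho_g<\rho_p=A_m-1$.

Conversely, prescribe these two moduli and the phases $(\pi-\phi_m)/2$ and $\pi$. For each $\beta\in(0,\beta_0)$, the modulus determines $\lambda\omega^\beta$ and the phase then determines $\omega$. The two crossovers thus give continuous values $\lambda_a(\beta)$ and $\lambda_b(\beta)$. As $\beta\to0$, these tend to $\rho_g-1$ and $\rho_p-1$. As $\beta\to\beta_0$, we have $\omega_g\to0$, so $\lambda_a\to\infty$ while $\lambda_b$ stays bounded. Hence the two values coincide for some $\beta$.

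### 2.8 Algorithm for determining the controller

**Step 1:** Select $A_m>1$ and $\phi_m\in(0,\pi)$, and compute $\ell$ and $\bar t$ from (1).

**Step 2:** Compare the required 5% settling time with $\bar t/8$ and with (5). If it is smaller than either, no LTI controller satisfies the requirements.

**Step 3:** If a settling time of $32\bar t$ is acceptable, use (12) and implement $Q=(\tau s+1)\Theta/k$ in the IMC structure.

**Step 4:** Otherwise, try a faster $G$ and a smaller $\Lambda$, and check the design with Lemmas 1 and 7.

## 3 Examples

The two process models of [4] are used, with larger margins than were specified there. All times are expressed as multiples of $\theta$.

### 3.1 Example I

Let $G_p=0.43e^{-40s}/(148s+1)$, $A_m=3$ and $\phi_m=150^\circ$. Inequality (5) with $\nu=0.16$ gives $t_{0.05}^*>10\theta$. Following Step 4, take

$$\Theta(s)=\frac{1+32.5\,\theta s}{(1+0.1\,\theta s)(1+65\,\theta s)}.$$

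Here $m_1=1.1\theta$, $m_2=1.22\theta^2$ and $\Lambda=65\theta$. The right side of (9) is positive for $x^2\le41$, and $3/42<\kappa^2$, so the phase margin is met. The phase of $T$ lies in $(-\pi,0]$ for $0\le\theta\omega\le1$, and $|T|<1/2$ at higher frequencies, so the gain margin is met. By (11), $t_{0.05}\le152\theta$.

Any FO filter that meets these margins has $\beta<1/3$, $\theta\omega_g<\pi/12$ and $\lambda\omega_g^\beta>0.9318$. By (13), it has $t_{0.05}>8000\theta$.

If its margins are exactly $(3,150^\circ)$, convexity of $\rho$ as a function of $\lambda\omega^\beta$ gives

$$(\omega_p/\omega_g)^\beta\le(\rho_p-1)/(\rho_g-1)<1.074.$$

Since $\theta\omega_p>\pi-\beta\pi/2>5\pi/6$, we have $\omega_p/\omega_g>10$, and so $\beta<1/32$. Then (13) gives $t_{0.05}>10^{39}\theta$.

### 3.2 Example II

Let $G_p=e^{-5s}/(0.5s+1)$, $A_m=10$ and $\phi_m=160^\circ$. Then $\ell\approx3.48\theta$ and $\bar t\approx111.9\theta$. Inequality (5) with $\nu=0.13$ gives $t^*_{0.05}>48\theta$. The filter (12) settles within $3600\theta$ without further tuning. By Theorem 5, every FO filter that meets these margins needs more than $2\times10^7\theta$.

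## 4 Discussion and Conclusion

For a stable FOPTD process under LTI feedback, the least 5% settling time is of order $\theta\sqrt{A_m}/(\pi-\phi_m)^2$, uniformly over all margins. A third order filter with closed-form parameters attains this order. The exponential cost of the FO filter at large phase margins therefore comes from its structure. It can be reduced to a quadratic cost, and no further. This comparison does not concern moderate specifications, such as the $65^\circ$ used in the examples of [4].

For deadbeat settling, the leading constant as $\phi_m\to\pi$ is determined exactly for every fixed gain margin. For a fixed positive tolerance, the exact constant remains open. At 5%, Theorem 3 confines the limiting values of $t^*_{0.05}/\bar t$ to $[0.9,\,1.37]$. The uniform constants $1/8$ and $32$ have not been optimized.
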